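# Combinatorial prophet inequalities in Markov Chains: matroids and subadditive buyers are within a constant factor of a single unit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prophet inequalities for matroids and combinatorial auctions are usually proved for independent requests. When a Markov chain governs the request distribution, even allocating a single unit can have an unbounded competitive ratio. We show that, for these two problems, the single unit is the only obstacle.

Consider any known finite Markov chain that terminates with probability one and whose state is observed. We study its worst-case competitive ratios against the offline optimum (i) under a matroid constraint and (ii) in combinatorial auctions with monotone subadditive buyers. We prove that both are within universal constant factors of the chain's worst-case ratio for a single unit. All three ratios are $\Theta(\rho)$, where $\rho$ is an explicit parameter of the chain. No mixing or large-budget assumption is needed. As a consequence, an ergodic chain with hitting time $\mathtt{Ht}$, run for $T$ steps from stationarity, has ratio $O(\log(2+\mathtt{Ht}/T))$ in both settings. We do not bound the running time of the algorithms.

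## 1 INTRODUCTION

With independent requests, many allocation problems are almost as easy as selling one unit. An online algorithm can obtain half of the expected offline optimum for one unit [Krengel and Sucheston 1977], for any matroid [Kleinberg and Weinberg 2019], and for auctions with XOS buyers [Feldman et al. 2015]. It can obtain a constant fraction for all subadditive buyers [Correa and Cristi 2023].

Jia et al. [2023] replaced independence by a market whose state follows a Markov chain, with each request drawn from a distribution attached to the current state. They asked which parameters of the chain allow good guarantees. They showed that some chains admit no constant ratio even for one unit. They also gave positive results when the starting state can be chosen, or when both the budgets and the horizon are large.

These are sufficient conditions, and they do not cover markets with many scarce resources. In such markets correlation might create difficulties that a single unit cannot reveal. This does happen for other kinds of dependence. Pairwise independent values admit a constant ratio for one unit [Caragiannis et al. 2021], but not for matroids [Dughmi et al. 2024]. We prove that it never happens in the Markov chain model, and we determine the ratio of every chain up to a universal constant.

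### 1.1 Our Results

Fix a known, finite, terminating chain $M$ with starting state $o$ and observed states $X_0,X_1,\dots$. Let $g(x,y)$ be the expected number of visits to $y$ from $x$, and define

$$\rho=\max_{y}\ \mathbf E\left[\max_t \frac{g(X_t,y)}{g(o,y)}\right]. \tag{1}$$

Thus $\rho$ measures how far the forecast for a state rises above its initial value. Let $r_{\rm one}(M)$, $r_{\rm mat}(M)$ and $r_{\rm sub}(M)$ be the worst-case ratios of the offline optimum to the online optimum for one unit, for matroids, and for monotone subadditive buyers. In each case the chain is fixed and the worst case is over all other data. We prove that, for a universal constant $C$,

$$\rho\le r_{\rm one}(M)\le r_{\rm mat}(M)\le 64\rho+8,\qquad \rho\le r_{\rm one}(M)\le r_{\rm sub}(M)\le C\rho .$$

The lower bounds are immediate (Claim 1). The contribution is the two upper bounds, which do not depend on the rank, the number of items, or the number of requests.

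Section 3 proves the matroid bound. It allows requests for bundles, so it also covers XOS auctions and bipartite matching with arriving vertices. The main tool is an exchange argument that runs backward in time.

Section 4 proves the subadditive bound. Its main tool is a decomposition that holds for every chain. After ignoring at most half of the expected visits to each state, we divide the walk online into nested blocks of depth $O(\rho)$. Inside each block, the distant past can be covered by independent simulations made when the block opens.

Section 5 returns to ergodic chains run for $T$ steps, with request distributions that depend only on the state. In both settings the ratio is $O(\log(2+\mathtt{Ht}/T))$ from a stationary start. It is constant from any start once $T\ge4\mathtt{Ht}$, even with one copy of each resource.

### 1.2 Related Work

The closest work is [Jia et al. 2023]. Jiang [2023] studies revenue management with Markovian arrivals, and Cetin et al. [2025] allow general correlations. Both compare with the optimal online policy, which is a weaker benchmark than ours.

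Against the offline optimum, a line of work studies Markov random fields of weighted degree $\Delta$ [Cai and Oikonomou 2021; Livanos et al. 2024]. Gao et al. [2025] obtain $O(\Delta)$ for XOS auctions. That bound is tight for the worst field of a given degree, whereas ours is tight up to a constant for each chain. A finite $\Delta$ also excludes forbidden transitions between states that can occur at consecutive times. For independent subadditive buyers, Kroll et al. [2026] obtain ratio $4$. We do not try to match such constants.

We use several earlier ideas. The prices in Section 3 are conditional versions of those of Kleinberg and Weinberg [2019]. Lemma 6 adapts the squaring argument of Dütting et al. [2020]. Random scores and the exchange of real and simulated histories come from Correa and Cristi [2023]. We use the score generator of Chawla and Dang [2026], which builds on [Feldman et al. 2013]. The ratio in (1) is the classical Martin kernel; see [Benjamini et al. 1995].

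## 2 PRELIMINARIES

### 2.1 Markov Chains

The chain $M$ has a finite state set $N$, starts at $X_0=o$, and terminates with probability one. Every state is reachable from $o$. Sums and maxima over $t$ range over the times before termination. A fixed horizon or time-dependent data can be modeled by including the time in the state. A random start can be modeled by a dummy initial state.

We write $\mathbf E_x$ for a walk started at $x$, so $g(x,y)=\mathbf E_x|\{t\ge0:X_t=y\}|$. The process $g(X_t,y)$, set to zero after termination, is a nonnegative supermartingale. Clearly $\rho\ge1$. One can compute $\rho$ in polynomial time from the hitting probabilities of the level sets of the functions $g(\cdot,y)$.

**Typical times.** The walk will be accompanied by other random choices made online. Consider a property of a time that is determined by the history up to that time. A *typical* time with this property is a random finite history whose last time has the property. Each such history is chosen with probability proportional to its probability of occurring. We write $\mathbf{Pr}^y$ and $\mathbf E^y$ for a typical visit to $y$. Thus, for nonnegative $\varphi$,

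$$\mathbf E\sum_t\varphi(\text{history up to }t)=\sum_y g(o,y)\,\mathbf E^y\varphi .$$

### 2.2 Online Resource Allocation

Each state $s$ has a finitely supported type distribution $F_s$. Given the walk, the types $\theta_t\sim F_{X_t}$ are independent. The algorithm knows $M$ and the $F_s$. It observes $(X_t,\theta_t)$ and then acts irrevocably.

- **Matroid setting.** A type is a finite menu of subsets of a matroid, each with nonnegative weights on its elements. The algorithm may take any subset of one menu entry and collect its weight. All elements taken must together be independent. Repeated occurrences of an element count as parallel copies.
- **Subadditive setting.** There are $m$ items. The type $\theta_t$ is a monotone subadditive valuation $v_t:2^{[m]}\to\mathbb R_{\ge0}$ with $v_t(\emptyset)=0$. The algorithm gives the buyer a set of remaining items and collects its value.

Both settings contain the single-unit problem. We write $\mathtt{prophet}$ for the expected offline optimum and $\mathtt{online}$ for the best expected online value.

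Let $O_t$ be the weighted set or bundle chosen at time $t$ by a fixed offline optimum. Its *memoryless copy* $S_t$ is drawn with fresh randomness. At state $s$ and type $\theta$, it equals $B$ with probability

$$\frac{\mathbf E|\{t:X_t=s,\ \theta_t=\theta,\ O_t=B\}|}{\mathbf E|\{t:X_t=s,\ \theta_t=\theta\}|}.$$

The sets $S_t$ need not be jointly feasible, but for every function $\varphi$,

$$\mathbf E\sum_t\varphi(X_t,\theta_t,S_t)=\mathbf E\sum_t\varphi(X_t,\theta_t,O_t).\tag{2}$$

### 2.3 Lower Bound and Examples

**Claim 1.** *Every chain has a single-unit instance with $\mathtt{prophet}=\rho$ and $\mathtt{online}=1$.*

*Proof.* Let $y$ attain the maximum in (1), and give state $s$ the deterministic value $g(s,y)/g(o,y)$. The prophet obtains $\rho$. The values form a nonnegative supermartingale starting at $1$, so stopping at once is optimal online. □

- **Independent requests.** The chain is a path, and $\rho=1$.
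- **The counter-example of Jia et al.** Its values are exactly those of Claim 1 with $y=s_n$. Hence $\rho\ge1+(1-\varepsilon)(n-1)$ in their notation.
- **No rare states.** Suppose every state is visited with probability at least $h$. Then $g(x,y)\le g(y,y)\le g(o,y)/h$. The ratio in (1) reaches $\lambda$ with probability at most $1/\lambda$, so

$$\rho\le1+\ln(1/h).\tag{3}$$

## 3 MATROID SETTING

Write $\mathrm{rk}(B\mid A)=\mathrm{rk}(A\cup B)-\mathrm{rk}(A)$. For a collection $U$ of weighted elements, let $U^\xi$ consist of those with weight greater than $\xi$. The maximum weight of an independent subset of $U$ is $\mathrm{val}(U)=\int_0^\infty\mathrm{rk}(U^\xi)\,d\xi$. This function is monotone and submodular. We denote its marginals by $\mathrm{val}(B\mid U)$.

Along the walk, draw a second type $\theta'_t\sim F_{X_t}$ independently at each time. Let $G_t$ be the memoryless copy for $(X_t,\theta'_t)$. We call $G=\bigcup_tG_t$ the *ghost*. We first show that the ghost keeps a constant fraction of the optimum, whatever the chain.

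**Lemma 2.** $\mathbf E\,\mathrm{val}(G)\ge\mathtt{prophet}/4$.

*Proof.* Using fresh randomness, draw $U_t$ from the conditional law of $O_t$ given the input up to time $t$. Let $O=\bigcup_tO_t$ and $U=\bigcup_tU_t$. By submodularity,

$$\mathrm{val}(O)\le\mathrm{val}(U)+\sum_t\mathrm{val}(O_t\mid U_{<t}).$$

Given the input up to $t$, the sets $O_t$ and $U_t$ have the same law, and each is independent of $U_{<t}$. So the sum has expectation $\mathbf E\sum_t\mathrm{val}(U_t\mid U_{<t})=\mathbf E\,\mathrm{val}(U)$. Thus $\mathbf E\,\mathrm{val}(U)\ge\mathtt{prophet}/2$.

Now argue backward in time:

$$\mathrm{val}(U)\le\mathrm{val}(G)+\sum_t\mathrm{val}(U_t\mid G_{>t}).$$

Put $\varphi(s,B)=\mathbf E_s\mathrm{val}(B\mid G_{>0})$. By the Markov property, the definition of $U_t$, and (2), the last sum has expectation

$$\mathbf E\sum_t\varphi(X_t,U_t)=\mathbf E\sum_t\varphi(X_t,G_t)=\mathbf E\sum_t\mathrm{val}(G_t\mid G_{>t})=\mathbf E\,\mathrm{val}(G).$$

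Hence $\mathbf E\,\mathrm{val}(G)\ge\mathbf E\,\mathrm{val}(U)/2$. □

Requests at different times will be priced against ghosts started from different states. The next lemma bounds the total effect of these different ghosts on one independent set. Let $n_\xi(y)$ be the expected size of $G_t^\xi$ given $X_t=y$.

**Lemma 3.** *Let $Q$ and $J$ be fixed sets with $\mathrm{rk}(J\mid Q)=|J|$. For any partition $J=\bigcup_iJ_i$ and any states $x_i$,*

$$\sum_i\mathbf E_{x_i}\big[\,|J_i|-\mathrm{rk}(J_i\mid Q\cup G^\xi)\big]\le\sum_yn_\xi(y)\max_ig(x_i,y).$$

*Proof.* Process the elements of $G^\xi$ from the last time to the first. Starting with $J$, maintain a subset of $J$ that is independent after contracting $Q$ and the processed elements. Each new element lowers its rank by at most one, so deleting at most one element restores independence. Make all choices by a fixed rule. At the end, $|J_i|-\mathrm{rk}(J_i\mid Q\cup G^\xi)$ is at most the number of elements deleted from $J_i$.

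The deletions caused by $G_t$ depend only on $G_t,G_{t+1},\dots$. Let $c_i(y)$ be the expected number of deletions from $J_i$ caused by $G_0$ when the walk starts at $y$. Then $\sum_ic_i(y)\le n_\xi(y)$. By the Markov property, a walk from $x_i$ deletes $\sum_yg(x_i,y)c_i(y)$ elements of $J_i$ in expectation. Summing over $i$ proves the lemma. □

**Theorem 4.** *In the matroid setting, $\mathtt{prophet}\le(64\rho+8)\cdot\mathtt{online}$.*

*Proof.* Let $\lambda=1/(8\rho+1)$. For an independent set $A$, let $R_G(A)=\int_0^\infty\mathrm{rk}(G^\xi\mid A)\,d\xi$. This is the largest ghost weight that can be added to $A$.

Let $A_t$ be the set taken before time $t$. If $B$ can be feasibly added to $A_t$, its price is

$$\begin{aligned}p_t(B)&=\lambda\,\mathbf E_G\big[R_G(A_t)-R_G(A_t\cup B)\,\big|\,X_0,\dots,X_t\big]\\&=\lambda\int_0^\infty\mathbf E_G\big[\,|B|-\mathrm{rk}(B\mid A_t\cup G^\xi)\,\big|\,X_0,\dots,X_t\big]\,d\xi .\end{aligned}\tag{4}$$

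The algorithm takes a feasible option, possibly empty, that maximizes weight minus price. Let $A$ be its final set. Put $R_0=\mathbf E\,R_G(\emptyset)$ and $R_1=\mathbf E\,R_G(A)$. We split the reward into revenue and surplus.

Given $X_0,\dots,X_t$, the ghost is independent of the real types seen so far. So the expected prices telescope, and the expected revenue is $\lambda(R_0-R_1)$.

Let $I\subseteq G$ attain $R_G(A)$, and put $I_t=I\cap G_t$. The prices at time $t$ depend on neither $\theta_t$ nor $\theta'_t$. The expected surplus is therefore unchanged if we evaluate the best option of $\theta'_t$ instead of $\theta_t$ at those prices. Since $I_t$ is a feasible option for $\theta'_t$, the expected surplus is at least $R_1-\mathbf E\sum_tp_t(I_t)$.

To bound these prices, fix the whole realization, including $A$ and $I$. Let $G'$ be a fresh ghost along the realized walk. Let $G''$ be the ghost of an independent walk from $X_t$. Contracting more elements in (4) gives

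$$p_t(I_t)\le\lambda\int_0^\infty\mathbf E_{G'}\mathbf E_{X_t}\big[\,|I_t|-\mathrm{rk}(I_t\mid A\cup G'^\xi\cup G''^\xi)\big]\,d\xi .$$

Fix $G'$ and $\xi$, and put $Q=A\cup G'^\xi$. Deleting at most $\mathrm{rk}(G'^\xi\mid A)$ elements of $I$ leaves a set $J$ with $\mathrm{rk}(J\mid Q)=|J|$. Each deleted element contributes at most one to the sum of the brackets. Apply Lemma 3 to the sets $J\cap I_t$ and the states $X_t$, and integrate:

$$\sum_tp_t(I_t)\le\lambda\,\mathbf E_{G'}R_{G'}(A)+\lambda\sum_y\Big(\int_0^\infty n_\xi(y)\,d\xi\Big)\max_tg(X_t,y).$$

By (2), $\sum_yg(o,y)\int_0^\infty n_\xi(y)\,d\xi=\mathtt{prophet}$. Also, $(A,G')$ has the same law as $(A,G)$. Thus the right side has expectation at most $\lambda R_1+\lambda\rho\cdot\mathtt{prophet}$.

The expected surplus is therefore at least $(1-\lambda)R_1-\lambda\rho\cdot\mathtt{prophet}$. Being nonnegative, it is also at least $\lambda/(1-\lambda)$ times this quantity. Adding the revenue and using Lemma 2,

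$$\mathtt{online}\ge\lambda R_0-\frac{\lambda^2\rho}{1-\lambda}\,\mathtt{prophet}\ge\lambda\Big(\frac14-\frac18\Big)\mathtt{prophet}=\frac{\mathtt{prophet}}{64\rho+8}.\qquad\square$$

## 4 SUBADDITIVE SETTING

**Theorem 5.** *There is a universal constant $C$ such that, in the subadditive setting, $\mathtt{prophet}\le C\rho\cdot\mathtt{online}$.*

A subadditive buyer can lose most of her value even when each item is available with high probability. Subadditivity helps when a few coupled copies of her allocation cover *every* item of a valuable bundle. We construct $O(\rho)$ such copies. The construction needs a great deal of spare capacity, so we first reduce to the case where this capacity exists.

### 4.1 Sparse bundles

Let $f_{v,S}(q)$ be the maximum of $\mathbf E\,v(R)$ over random sets $R\subseteq S$ that contain each item with probability at most $q$. Put

$$\Phi(q)=\mathbf E\sum_tf_{v_t,S_t}(q).$$

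The function $\Phi$ is nondecreasing and concave, and $\Phi(1)=\mathtt{prophet}$.

Let $\Lambda_j(t)=|\{u<t:j\in S_u\}|$. Let $o_j(s)$ be the probability that the prophet allocates item $j$ at a visit to $s$. The prophet allocates $j$ at most once, so $\sum_so_j(s)g(s,y)\le\mathbf E\max_tg(X_t,y)$. By (2) and the Markov property,

$$\mathbf E^y\Lambda_j\le\sum_s\frac{o_j(s)g(s,y)}{g(o,y)}\le\rho,\qquad\mathbf E^y\binom{\Lambda_j}2\le\sum_s\frac{o_j(s)g(s,y)}{g(o,y)}\,\mathbf E^s\Lambda_j\le\rho^2.\tag{5}$$

**Lemma 6.** *For $q\le1/\rho$, we have $\mathtt{online}\ge\Phi(q)-\Phi(\rho q^2)$.*

*Proof.* Draw $R_t\subseteq S_t$ attaining $f_{v_t,S_t}(q)$. Allocate $R_t\setminus U$, where $U=\bigcup_{u<t}R_u$. At a typical visit to $y$, the set $U$ is independent of $(v_t,S_t,R_t)$. By (5), it contains each item with probability at most $\rho q$. So, given $v_t$ and $S_t$, we have $\mathbf E\,v_t(R_t\cap U)\le f_{v_t,S_t}(\rho q^2)$. Now use $v_t(R_t\setminus U)\ge v_t(R_t)-v_t(R_t\cap U)$ and sum over the visits. □

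**Lemma 7.** *Let $d=\lceil20\rho\rceil$ and $k=2d+1$. There is $\varepsilon\in(0,1)$ with $\log(1/\varepsilon)=O(d^5)$ such that $\Phi(\varepsilon)\le48k\cdot\mathtt{online}$.*

*Proof of Theorem 5 from Lemma 7.* Put $q_i=2^{-2^i}/\rho$, so that $q_{i+1}=\rho q_i^2$. By Lemma 6, each difference $\Phi(q_i)-\Phi(q_{i+1})$ is at most $\mathtt{online}$. Since $q_0-q_1=1/(4\rho)$, concavity gives $\Phi(1)-\Phi(q_0)\le4\rho\cdot\mathtt{online}$. For some $i=O(\log d)$ we have $q_i\le\varepsilon$. Hence $\mathtt{prophet}\le(4\rho+i+48k)\cdot\mathtt{online}$. □

The rest of this section proves Lemma 7. We use the parameters

$$D=20d,\quad\beta=\frac1{D(D+1)},\quad n=D^2(D+1),\quad H=Dd^2,\quad\delta=\frac1{Dn(2D)^d},$$

$$\Gamma=\frac{2^{H+1}}\delta,\quad L=\Gamma k^2d^2,\quad K=k^{nd},\quad\varepsilon=\frac1{8\rho^2K\,(kL(d+1)+1)}.$$

They give $\log(1/\varepsilon)=O(d^4\log d)$.

### 4.2 Dividing the walk into blocks

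A *block* is an interval of times with a level in $\{0,\dots,d\}$. Its first time is its *head*. The root block has level $0$ and contains all times.

When a block opens, it draws a number $c$ uniformly from $\{2^1,\dots,2^H\}$. The *parameters* of a block are the head states and the numbers $c$ of the block and its ancestors. They determine a function $a:N\to[0,1]$ and a set of *admissible* states, both specified in Appendix A.

A block of level less than $d$, with head state $x$, is divided as follows.

- Each time $u$ of the block other than its head is *marked* independently with probability $a(X_u)$. A mark is the head of a child block at the next level. The child lasts until just before the next mark, or until its parent ends.
- The *excursion* of a time $u$ is the longest interval $[u,u']$ such that $g(X_u,X_t)>c\,g(x,X_t)$ for all $t\in(u,u']$.
- Each mark is independently a *stop* with probability $\beta$. A mark is *paused* if it lies in the excursion of a stop of this block. In particular, every stop is paused.
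- A *group* is a maximal run of consecutive marks that are not paused. Since excursions are intervals, the first mark after a group is a stop.

The root is *active*. A child of an active block is active if its head is among the first $n$ marks of a group that starts at an admissible state. A time is active if it is the head of an active block. All of this is determined online, without looking at the types.

The *address* of an active block records its head state and its number $c$. For a block other than the root, it also records the parent's address, the starting state of its group, and its position in the group. An active time has the address of the block that it heads. The law of the evolution of a block depends only on its address.

**Lemma 8.** *The functions $a$ and the admissible states can be chosen so that the following hold.*

*(a) For every $y$, a typical visit to $y$ is active with probability at least $1/2$.*

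*(b) Suppose each active time draws a vector in $\mathbb R^m_{\ge0}$, using fresh randomness and a law determined by its address and type. Fix a block address and an admissible state $z$ at which a group can start. Let $Y$ be the coordinatewise maximum of the vectors drawn during such a block. Let $Y^-$ be the maximum of those drawn in the block before a typical group starting at $z$. Then $Y^-$ can be coupled with independent copies $Y_1,\dots,Y_L$ of $Y$ so that*

$$\mathbf{Pr}\big[Y^-\le\max_iY_i\text{ in every coordinate}\big]\ge1-\frac1{2kd}.$$

*Proof Idea.* On the way to a typical visit to $y$, the forecast $g(X_t,y)$ doubles its record $O(\rho)$ times. Each level of blocks uses up one doubling, which bounds the depth. After the excursion of a stop, the expected number of visits to any state is at most $c$ times the forecast at the head. So the start of a new group reveals a bounded amount about the earlier groups. The full proof is in Appendix A. □

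### 4.3 The algorithm

The sets $S_t$ may demand one item many times along a single walk. We first trim them in an auxiliary experiment.

Generate the walk, the types, the blocks and the sets $S_t$. Draw $R_t\subseteq S_t$ attaining $f_{v_t,S_t}(\varepsilon)$. At each time $t$, also sample a typical visit to the state $X_t$ from an independent copy of this experiment. Let $\Lambda'$ be the vector of counts at that sampled visit, and put

$$\widetilde R_t=\{j\in R_t:\Lambda_j(t)\le\Lambda'_j\}.$$

**Claim 9.** *We have $\mathbf E\sum_{t\text{ active}}v_t(\widetilde R_t)\ge\Phi(\varepsilon)/8$. Given the walk, the types and the blocks, each item belongs in expectation to at most $4\rho^2\varepsilon$ of the sets $\widetilde R_t$.*

*Proof.* At a typical visit to $y$, consider the pair consisting of the count vector and the indicator of being active. The real and sampled pairs are i.i.d. and independent of $(v_t,R_t)$. Both visits are active with probability at least $1/4$. Exchanging the two pairs produces a second set which, together with $\widetilde R_t$, covers $R_t$. Subadditivity gives the first assertion.

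For the second, condition also on all the $S_t$. The times with $j\in S_t$ have $\Lambda_j(t)=0,1,2,\dots$ in turn. By (5), $\mathbf{Pr}^y[\Lambda_j\ge i]\le\rho^2/\binom i2$ for every $y$ and every $i\ge2$. So the expected count is at most $\varepsilon(2+2\rho^2)\le4\rho^2\varepsilon$. □

We use the following result with its accuracy parameter set to $1/6$. For a vector $p$, write $p(R)=\sum_{j\in R}p_j$.

**Lemma 10** ([Chawla and Dang 2026, Lemma 3.1]). *For every normalized monotone subadditive $v$ and every set $R$, there is a bounded random vector $b\ge0$, supported on $R$, such that for all $p\in\mathbb R^m_{\ge0}$,*

$$\mathbf E\,v(\{j\in R:b_j>p_j\})\ge v(R)/3+\mathbf E\,b(R)-p(R).$$

Consider an active buyer with address $\alpha$ and valuation $v$. A *clone* of this buyer draws a set $R$ from the law of $\widetilde R_t$ at a typical active time with address $\alpha$ and valuation $v$. It then draws *scores* $b$ from Lemma 10. Different clones use independent randomness.

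The algorithm builds the blocks and ignores all inactive buyers. It processes the active buyers as follows.

- **Colors.** Each active block has a set of colors, which are words over $[k]$. The root has only the empty word. If a block has color set $\mathcal C$, the $i$-th child in each of its groups has color set $[k]^{n-i}\times\mathcal C$. No block has more than $K$ colors.
- **Claims.** The buyer at the head of a block creates one clone per color. Each clone *claims* the items on which its score is positive and exceeds those of the buyer's other clones. These claims go to the filter of the block.
- **Block filters.** Let $Y$ be the coordinatewise maximum of all scores drawn during a block. When an active block opens, it simulates $(k-1)L$ independent copies of $Y$ for its address. Their maximum is its threshold vector $\tau$. A claim keeps item $j$ at this filter only if its score exceeds $\tau_j$ and $j$ has not passed this filter before. Except at the root, the claim then goes to the ledger of the group containing the block.
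- **Group ledgers.** Each group has independent uniform letters $r_1,\dots,r_n\in[k]$ and an initially empty ledger. When its $i$-th child opens, it erases all entries whose color does not begin with $r_i$, and deletes the first letter from the other colors. A claim arriving from this child loses the items present in the ledger and is then entered in the ledger. If its color begins with $r_{i+1}\cdots r_n$, it is also forwarded to the parent's filter, with this prefix deleted.

Exactly one claim of each active buyer, possibly empty, reaches the root. We call its clone the *real* clone. The buyer receives the items of this claim that pass the root's filter.

No item passes a filter twice, so the allocation is feasible. Scores do not depend on thresholds or ledgers, so the simulations are well defined.

### 4.4 Analysis

Consider an active time. Let $B_0\supset\dots\supset B_h$ be the blocks containing it, where it is the head of $B_h$, and let $\tau_0,\dots,\tau_h$ be their thresholds. For $\ell<h$, consider the group of $B_\ell$ that contains $B_{\ell+1}$, and define:

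- $Y^-_\ell$, the maximum of the scores drawn in $B_\ell$ before this group;
- $Q_\ell(1),\dots,Q_\ell(k)$, the items in the ledger just before $B_{\ell+1}$ opens, divided according to the first letter of their color;
- $r^\ell$, the letter used when $B_{\ell+1}$ opens.

Ledger entries are pairwise disjoint, so the sets $Q_\ell(1),\dots,Q_\ell(k)$ are disjoint. Let $(R,b)$ be the set and the scores of the real clone.

**Claim 11.** *The buyer receives every item $j\in R$ that satisfies both conditions below.*

1. *The score $b_j$ exceeds her other clones' scores on $j$ and all of $\tau_{0,j},\dots,\tau_{h,j}$.*
2. *For every $\ell<h$, we have $j\notin Q_\ell(r^\ell)$ and $Y^-_{\ell,j}\le\tau_{\ell,j}$.*

*Proof.* The real clone claims $j$. The item passes the filter of $B_h$, since the head is the first time of that block.

Suppose $j$ passes the filter of $B_{\ell+1}$. Then it was in no earlier claim leaving that filter. Since also $j\notin Q_\ell(r^\ell)$, the item is absent from the ledger and survives it.

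All claims previously forwarded by this group are still in the ledger, because their colors agree with all later letters. So none of them contained $j$. Before this group, no score on $j$ in $B_\ell$ exceeded $\tau_{\ell,j}$. Hence $j$ has not passed the filter of $B_\ell$ before, and it passes now. □

*Proof of Lemma 7.* Consider a typical active time with address $\alpha$ and valuation $v$.

**Independence.** Cut its history at the heads of $B_0,\dots,B_h$ and at the starts of the groups above. Each piece starts from a state specified by $\alpha$. Its states, marks and scores evolve by rules specified by $\alpha$. No pause of $B_\ell$ carries over into the group, because the first mark of a group lies outside the excursions of all earlier stops. Thus having address $\alpha$ imposes a separate condition on each piece.

By the Markov property, the weight of a history is the product of the weights of its pieces. So the pieces are independent. The vector $Y_\ell^-$ is determined by the piece before the group. The tuple $Q_\ell(\cdot)$ is determined by the piece inside the group. Neither depends on the thresholds $\tau_0,\dots,\tau_h$ or on the letters $r^0,\dots,r^{h-1}$.

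It follows that all the $Y_\ell^-$, $Q_\ell(\cdot)$, $r^\ell$, $\tau_\ell$, and the buyer's clones are mutually independent. The real clone is selected by further independent letters, so we may treat it as fixed.

**Coupling.** We construct $k$ copies of this collection of variables, indexed by $\omega\in[k]$. All copies share the clones, $\tau_h$ and the sets $Q_\ell(\cdot)$. Copy $\omega$ uses the letter $r^\ell+\omega$ modulo $k$.

Apply Lemma 8(b), taking the vector of an active time to be the maximum of its clones' scores. Independently for each $\ell<h$ and each $\omega$, it gives a pair $(Y^{-,\omega}_\ell,Z^\omega_\ell)$. Here $Y^{-,\omega}_\ell$ has the law of $Y^-_\ell$, and $Z_\ell^\omega$ is the maximum of $L$ independent simulations of $B_\ell$. Copy $\omega$ uses $Y^{-,\omega}_\ell$ and

$$\tau^\omega_\ell=\max_{\omega'\ne\omega}Z^{\omega'}_\ell .$$

Each copy has the correct joint law. With probability at least $1/2$, we have $Y^{-,\omega}_\ell\le Z^\omega_\ell$ for all $\ell$ and $\omega$. Call this event *success*.

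On success, fix an item $j$ and a level $\ell$. The inequality $Y^{-,\omega}_{\ell,j}>\tau^\omega_{\ell,j}$ implies $Y^{-,\omega}_{\ell,j}>Y^{-,\omega'}_{\ell,j}$ for all $\omega'\ne\omega$. So it holds in at most one copy. Also, $j\in Q_\ell(r^\ell+\omega)$ holds in at most one copy. Since $k>2h$, every item satisfies condition 2 of Claim 11 in some copy.

Let $p$ be the coordinatewise maximum of $\tau_h$, all the $Z^\omega_\ell$, and the scores of the other clones. On success, the $k$ sets guaranteed by Claim 11 cover $\{j\in R:b_j>p_j\}$. The pair $(R,b)$ is independent of $p$ and the success event. By subadditivity and Lemma 10,

$$k\,\mathbf E\,v(\text{allocated set})\ge\tfrac16\mathbf E\,v(R)+\tfrac12\mathbf E\,b(R)-\mathbf E\,p(R).\tag{6}$$

**Summation.** Let $\bar b_j(\alpha,v)$ be the expected score of one clone on item $j$. Let $\bar Y_j(B)$ be the expectation of $Y_j$ given the address of block $B$. Then

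$$\mathbf E\,p_j\le\pi_j(\alpha,v)\stackrel{\rm def}=K\,\bar b_j(\alpha,v)+kL\sum_{\ell\le h}\bar Y_j(B_\ell).$$

Let $\alpha_t$ be the address of an active time $t$, and put $\Sigma_j=\mathbf E\sum_{t\text{ active}}\bar b_j(\alpha_t,v_t)$. A time lies in at most $d+1$ blocks and has at most $K$ clones. Hence $\mathbf E\sum_{B\text{ active}}\bar Y_j(B)\le(d+1)K\Sigma_j$, and

$$\mathbf E\max_{t\text{ active}}\pi_j(\alpha_t,v_t)\le K\,(kL(d+1)+1)\,\Sigma_j .$$

Sum (6) over $(\alpha,v)$, weighting each pair by its expected number of occurrences. By the definition of a clone, Claim 9, and the choice of $\varepsilon$, the terms $\mathbf E\,p(R)$ contribute at most

$$\sum_j\mathbf E\sum_{t\text{ active}}\mathbb I[j\in\widetilde R_t]\,\pi_j(\alpha_t,v_t)\le4\rho^2\varepsilon\sum_j\mathbf E\max_{t\text{ active}}\pi_j(\alpha_t,v_t)\le\frac12\sum_j\Sigma_j .$$

The terms $\frac12\mathbf E\,b(R)$ contribute exactly $\frac12\sum_j\Sigma_j$. Therefore

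$$k\cdot\mathtt{online}\ge\frac16\,\mathbf E\sum_{t\text{ active}}v_t(\widetilde R_t)\ge\frac{\Phi(\varepsilon)}{48}.\qquad\square$$

## 5 ERGODIC CHAINS

Now consider a finite irreducible chain that generates exactly $T$ requests, with distributions $F_s$ that do not depend on time. Let $\mathtt{Ht}$ be the largest expected number of steps needed to reach one state from another.

**Corollary 12.** *In both the matroid and the subadditive setting, $\mathtt{prophet}\le O(\log(2+\mathtt{Ht}/T))\cdot\mathtt{online}$ when the start is stationary. If $T\ge4\mathtt{Ht}$, then $\mathtt{prophet}\le O(1)\cdot\mathtt{online}$ from every starting state.*

*Proof.* Start from stationarity, and replace the horizon by termination with probability $1/T$ after each request. The new chain generates at least $T$ requests with probability at least $1/e$. So its offline value is at least $\mathtt{prophet}/e$.

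Divide its times into windows of length $T$. Each window, if reached, starts from stationarity, and its past can be simulated given its first state. An online algorithm therefore earns at most $\mathtt{online}$ in expectation from each window that is reached. Window $i\ge0$ is reached with probability at most $e^{-i}$. So the new online value is at most $\mathtt{online}/(1-1/e)$.

Let $i_0=\lceil(2\mathtt{Ht}+1)/T\rceil$. Without termination, any given state is visited during the first $i_0$ windows with probability at least $1/2$. By stationarity, it is visited in the first window with probability at least $1/(2i_0)$. Thus (3) gives $\rho\le2+\ln(2i_0)$ for the new chain. Theorems 4 and 5 prove the first assertion.

For the second, put $T'=\lceil T/2\rceil$. From any start, any chosen state is reached within $\lfloor T/2\rfloor$ steps with probability at least $1/2$. By waiting for the best starting state, an algorithm earns at least half of the stationary online value for horizon $T'$. By waiting for the given starting state, a stationary prophet with horizon $3T'$ earns at least $\mathtt{prophet}/2$. Hence $\mathtt{prophet}$ is at most six times the stationary offline value for horizon $T'$. Apply the first assertion to $T'$. □

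## A PROOF OF LEMMA 8

### A.1 A single block

Fix the parameters of a block of level less than $d$, active or not. Let $x$ be its head state, and count time from its head. The block ends when the walk terminates or an ancestor makes a mark. It is therefore a walk from $x$ with an additional killing probability that depends only on the current state. We let the walk continue after the block ends, and call the times inside the block *alive*.

Time $1$ is a *checkpoint*, and so is the first time after the excursion of any checkpoint. The excursions of the checkpoints partition the times $t\ge1$. Let $\hat g(z)$ be the expected number of alive times $t\ge1$ at state $z$. Let $\nu(z)$ be the expected number of alive checkpoints at $z$. Set

$$a(z)=\min\{1,\,D\nu(z)/\hat g(z)\},$$

with $a(z)=0$ if $\hat g(z)=0$. The expected number of marks at $z$ is then $\hat g(z)a(z)\le D\nu(z)$.

Let $\mu(z)$ be the expected number of groups starting at $z$. We call $z$ *admissible* if $\mu(z)\ge\delta\,a(z)g(x,z)$.

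**Claim 13.** *The following bounds hold in expectation for every state $y$.*

1. *Given the history up to a time $u$, the walk visits $y$ at most $c\,g(x,y)$ times after the excursion of $u$.*
2. *The sum of $g(X_u,y)$ over the marks $u$ with $g(X_u,y)\ge2c\,g(x,y)$ is at most $2D\,g(x,y)$.*
3. *At most $\hat g(y)/D$ alive visits $t\ge1$ to $y$ lie in the excursion of no mark.*
4. *At most $\hat g(y)/D$ visits to $y$ lie in children whose head is paused.*
5. *At most $\delta n\,g(x,y)$ visits to $y$ lie in the first $n$ children of groups that start at inadmissible states.*

*Proof.* (1) Let $z=X_u$ and $A=\{s:g(z,s)\le c\,g(x,s)\}$. Every visit after the excursion occurs at or after a visit to $A$. Let $\gamma(s)$ be the expected number of times $t\ge0$, for a walk from $s$, with $X_t=y$ and $X_1,\dots,X_t\notin A$. Decomposing at the last visit to $A$ bounds the count by

$$\sum_{s\in A}g(z,s)\gamma(s)\le c\sum_{s\in A}g(x,s)\gamma(s)\le c\,g(x,y).$$

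(2) Let $e(z,y)$ be the expected number of visits to $y$ in an excursion from $z$. By (1), $g(z,y)\le2e(z,y)$ whenever $g(z,y)\ge2c\,g(x,y)$. So the expected sum is at most $2D\sum_z\nu(z)e(z,y)$. This is at most $2Dg(x,y)$, because the excursions of checkpoints are disjoint.

(3) Consider an alive time $u$ at state $z$. Let $\varphi(z)$ be the expected number of alive visits to $y$ that lie in its excursion but in the excursion of no later mark.

Charge each visit counted in (3) to the checkpoint whose excursion contains it. That checkpoint is unmarked, so the count is at most

$$\sum_z\nu(z)(1-a(z))\varphi(z)\le\frac1D\sum_z\hat g(z)a(z)\varphi(z)\le\frac{\hat g(y)}D.$$

The first inequality uses $D\nu(z)=\hat g(z)a(z)$ when $a(z)<1$. The second holds because the sum counts each visit only for the last mark whose excursion contains it.

(4) Let $\hat e(s,z)$ be the expected number of alive visits to $z$ in the excursion of an alive time at $s$. Then $\sum_s\nu(s)\hat e(s,z)=\hat g(z)$. So at most $\beta D\hat g(z)$ alive visits to $z$ lie in excursions of earlier stops, and each is marked with probability $a(z)$. Including the stops themselves, there are at most

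$$\beta(D+1)\hat g(z)a(z)=\hat g(z)a(z)/D$$

paused marks at $z$. This is a $1/D$ fraction of the expected number of marks at $z$. The expected number of visits to $y$ in a child depends only on its head state, and all children together contain at most $\hat g(y)$ such visits.

(5) Consider a walk from $z$ without the additional killing, marked with probabilities $a$. Let $\chi(z)$ be the expected number of visits $t\ge0$ to $y$ with fewer than $n$ marks in $(0,t]$. The count is at most

$$\sum_{z\text{ inadmissible}}\mu(z)\chi(z)\le\delta\sum_zg(x,z)a(z)\chi(z)\le\delta n\,g(x,y).$$

Indeed, in such a walk from $x$, the last sum counts each visit for at most $n$ marks. □

### A.2 Proof of part (a)

Fix $y$. Define *records* by $\sigma_0=0$ and by letting $\sigma_{i+1}$ be the first time $u>\sigma_i$ with $g(X_u,y)\ge2g(X_{\sigma_i},y)$. Put $g_i=g(X_{\sigma_i},y)$. Call a visit $t$ to $y$ *regular* if there are at most $d$ records up to $t$, and $g(X_u,y)>g_i/d$ whenever $\sigma_i\le u\le t$.

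**Claim 14.** *A typical visit to $y$ is regular with probability at least $4/5$.*

*Proof.* For any stopping time $\sigma$, the Markov property gives

$$\mathbf{Pr}^y[\sigma\le t]=\mathbf E\,g(X_\sigma,y)/g(o,y),$$

where $g(X_\sigma,y)=0$ if $\sigma$ does not occur. Since $\sum_ig_i\le2\max_ug(X_u,y)$, the expected number of records up to a typical visit is at most $2\rho$. So there are more than $d$ with probability at most $2\rho/d$.

Apply the same identity to the first time after $\sigma_i$ at which $g(X_u,y)\le g_i/d$, and sum over $i$. The second condition fails with probability at most $2\rho/d$. Finally, $4\rho/d\le1/5$. □

Let $B_0\supset B_1\supset\cdots$ be the blocks containing a typical visit $t$ to $y$. Let $x_\ell$ and $c_\ell$ be the head state and the number of $B_\ell$. Say that $B_\ell$ is *ascending* if

$$g(x_{i+1},y)\ge2c_i\,g(x_i,y)\quad\text{for all }i<\ell.\tag{7}$$

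For each $\ell<d$ such that $B_\ell$ exists and $t$ is not its head, we consider five failures. Each has probability at most $1/D$.

**(F1)** *The visit is regular, and $c_\ell\,g(x_\ell,y)\in(g_i/(2d),\,2g_i)$ for some record $\sigma_i\le t$.* Given the walk and the marks made by blocks of level less than $\ell$, the number $c_\ell$ is uniform. Each of at most $d$ records excludes at most $\lceil\log_2(4d)\rceil\le d$ of its values. The probability is at most $d^2/H=1/D$.

**(F2)** *The time $t$ lies in the excursion of no mark of $B_\ell$.* Blocks of one level are disjoint, so the sum of their values $\hat g(y)$ has expectation at most $g(o,y)$. Apply Claim 13(3).

**(F3)** *The head of $B_{\ell+1}$ is paused.* Apply Claim 13(4) in the same way.

**(F4)** *The head of $B_{\ell+1}$ has position greater than $n$ in its group.* Then none of the preceding $n$ marks is a stop. Stops do not affect the walk or the marks. So the probability is at most $(1-\beta)^n\le1/(\beta n)=1/D$.

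**(F5)** *The block $B_\ell$ is ascending, and $B_{\ell+1}$ is among the first $n$ children of a group with an inadmissible start.* By Claim 13(2) and induction, the sum of $g(x_\ell,y)$ over all ascending blocks of level $\ell$ has expectation at most $(2D)^\ell g(o,y)$. By Claim 13(5), the probability is at most $\delta n(2D)^d=1/D$.

With probability at least $4/5-5d/D>1/2$, the visit is regular and no failure occurs. We show that it is then active.

Suppose $\ell<d$ and $t$ is not the head of $B_\ell$. Since (F2) does not occur, $t$ lies in the excursion of a mark $u\le t$. In particular, $B_{\ell+1}$ exists.

Suppose $t$ is not the head of $B_{\ell+1}$ either. Then $u<t$, so $g(X_u,y)>c_\ell\,g(x_\ell,y)$. Let $\sigma_i$ be the last record up to $u$. Then $2g_i>g(X_u,y)$. Since (F1) does not occur, $c_\ell\,g(x_\ell,y)\le g_i/(2d)$. Regularity now gives

$$g(X_{u'},y)>2c_\ell\,g(x_\ell,y)\quad\text{for all }u'\in[\sigma_i,t].$$

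The head of $B_{\ell+1}$ lies in $[u,t]$, so the inequality in (7) holds at index $\ell$. The head of $B_\ell$ cannot lie in $[\sigma_i,t]$. Hence a record occurs after the head of $B_\ell$ and no later than the head of $B_{\ell+1}$.

If this happened for every $\ell<d$, there would be $d+1$ records including $\sigma_0$. So $t$ is the head of some $B_h$ with $h\le d$, and $B_0,\dots,B_{h-1}$ are ascending. Since (F3), (F4) and (F5) do not occur, all of $B_1,\dots,B_h$ are active. □

### A.3 Proof of part (b)

Fix the block address and the admissible state $z$, with $\mu(z)>0$. Let $u_0$ be the head. For $i\ge1$, let $u_i$ be the stop that follows the $i$-th group. There are no active times after $u_i$ and before the start of group $i+1$.

Let $w_i$ be the conditional probability, given the history of the block up to $u_i$, that group $i+1$ exists and starts at $z$. Put $w_i=0$ if $u_i$ does not exist. Then $W=\sum_iw_i$ has expectation $\mu(z)$.

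For $i\ge1$, all later groups start after the excursion of $u_i$. By Claim 13(1) and admissibility,

$$\mathbf E\Big[\sum_{i'\ge i}w_{i'}\ \Big|\ \text{history up to }u_i\Big]\le c\,a(z)g(x,z)\le\frac{c\,\mu(z)}\delta .$$

The same bound holds for $i=0$, since $\mu(z)\le a(z)g(x,z)$. Therefore

$$\mathbf E\,W^2\le2\,\mathbf E\sum_iw_i\sum_{i'\ge i}w_{i'}\le\frac{2c}\delta\,\mu(z)^2\le\Gamma\mu(z)^2 .$$

Choose a pair consisting of a complete run of the block and an index $i$, reweighting the law of the run by $w_i/\mu(z)$. The maximum of the vectors drawn up to $u_i$ then has exactly the law of $Y^-$. It is at most the maximum $Y^*$ over the complete run. The law of $Y^*$ has a density $\psi$ with respect to that of $Y$, namely $\psi(Y)=\mathbf E[W\mid Y]/\mu(z)$. It satisfies $\mathbf E\,\psi(Y)^2\le\Gamma$.

Insert $Y^*$ at a uniformly random position among $L-1$ independent copies of $Y$. The resulting tuple has density $\frac1L\sum_i\psi(Y_i)$ with respect to $L$ independent copies. Its total variation distance from them is

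$$\frac12\,\mathbf E\,\Big|\frac1L\sum_{i=1}^L\psi(Y_i)-1\Big|\le\frac12\sqrt{\Gamma/L}=\frac1{2kd}.$$

Couple the two tuples so that they agree except with this probability. Whenever they agree, $Y^-\le Y^*\le\max_iY_i$. □
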